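\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Local Liability Rules for Interdependent Scheduling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interdependent scheduling game, each player orders his own services, and a service earns reward only once its prerequisites, which may belong to other players, are in place. Pure equilibria need not exist, and selfish play can be almost as bad as any schedule. We ask how far this can be repaired by a \emph{local liability rule}, which divides the loss from each late service among the players involved in it, using only its reward and their identities and finishing times. We assume that these data are verifiable and that payments can be enforced, and we measure a schedule by its \emph{outage}, the reward-weighted sum of activation times. If each service involves at most $d$ players, the best price of anarchy achievable by such a rule is $\Theta(\log d)$. We give an explicit budget-balanced rule that turns every instance into a potential game with constant price of stability, in which all correlated equilibria are within a factor $2e(2+\ln d)$ of optimal. Conversely, every local rule admits a pure equilibrium that is a factor $(1-o(1))\ln d$ from optimal. This lower bound uses players with different numbers of services; for monotone rules it also holds with equal numbers.
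\end{abstract}

\section{Introduction}

After a storm, a hospital may be unable to reopen until several companies have each completed a few repairs. Every one of these companies has a limited crew and customers of its own, and none of them bears the cost of keeping the hospital closed. Abeliuk et al.~\cite{isg} introduced \emph{interdependent scheduling games} (ISGs) to study what is lost when such decisions are made independently. Much of what they found is discouraging. With general rewards a pure Nash equilibrium may fail to exist. Even with uniform rewards, best responses can cycle and the price of anarchy is unbounded.

A regulator who cannot dictate schedules can still decide who pays for delay. Before any disaster, it can announce how the loss from a late service will be divided among the companies involved in that service. Each claim is then settled afterwards and separately, from the value of the service and the times at which those companies finished their parts. Nobody has to collect the whole dependency graph or compute a plan. The question of this paper is how close to a central planner such a rule can bring selfish players.

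The difficulty lies in concurrent delay. Suppose that many companies finish their parts of a valuable service at the same late time. Each pays a small share, so each has little to gain by finishing earlier. If doing so would make a company the only late supplier of some other service, then a rule that puts the blame on the last finisher deters the move. A rule that spreads the blame evenly, on the other hand, lets a single company hold up a service almost for free. We determine the best compromise up to a constant factor.

\medskip
\textbf{Contributions.}\;
We study the \emph{outage} of a schedule, the sum of its activation times weighted by reward. Outage and welfare add up to a constant, so they have the same optimal schedules, but our approximation guarantees concern outage. Let $k$ be the number of players, $q$ the largest number of services of a player, and $d\le k$ the largest number of players involved in one service. Without payments, every equilibrium can have almost $q$ times the optimal outage, even for $k=2$.

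Our main result is that \emph{the best price of anarchy achievable by a local liability rule is $\Theta(\log d)$}. The upper bound is attained by one anonymous, monotone and budget-balanced rule, for all rewards, dependency graphs and values of $q$. Under this rule pure equilibria always exist, improving moves cannot cycle, and the price of stability is at most $3e/2$ (Theorem~\ref{thm:potential}). Every correlated equilibrium is within a factor $2e(2+\ln d)$ of optimal (Theorem~\ref{thm:upper}). A decentralized process reaches an $O(\log d)$-approximation in expectation after $O(k\log d\log q)$ moves, none of which requires an exact best response (Theorem~\ref{thm:dynamics}).

The lower bound of $(1-o(1))\ln d$ holds for pure equilibria and for every local rule, including rules that discriminate between players or reward lateness (Theorem~\ref{thm:lower}). Two further results mark the limits of the guarantee. For the ratio of \emph{welfares}, every monotone local rule has price of anarchy $\Omega(q)$ (Theorem~\ref{thm:welfare}). For \emph{coarse} correlated equilibria, every anonymous local rule loses a factor $\Omega(d^{1/6})$ in outage (Theorem~\ref{thm:coarse}). Our negative results use players with different numbers of services. For monotone rules they also hold when these numbers are equal.

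\section{Related Work}

The model is due to Abeliuk et al.~\cite{isg}. For uniform rewards they place the price of anarchy for welfare between $k(q+1)/(q+2k-1)$ and $(q+1)/2$. They do not consider payments. Sharkey et al.~\cite{sharkey} compare centralized and decentralized restoration computationally and assess the value of sharing information. Smith et al.~\cite{smith} study a recovery game on interdependent networks in which negotiation may continue indefinitely. We know of no earlier nontrivial efficiency guarantee for equilibria of ISGs with general rewards.

The division of delay costs within a single project has been studied both cooperatively~\cite{branzei} and through the incentives created by penalty clauses~\cite{bergantinos}. Gudmundsson et al.~\cite{gudmundsson} design liability rules with efficient equilibria when a shock propagates through a network of contracts. In our setting the cost of finishing one service early is the delay of other services, about which the rule knows nothing.

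Designing local sharing rules to minimize the price of anarchy follows the program of Chen, Roughgarden and Valiant~\cite{crv} and that of coordination mechanisms~\cite{ckn}. Replacing a maximum by a $p$-norm with logarithmic $p$ is a standard device in the latter area~\cite{caragiannis}. The guarantees closest in form to ours are those of Caragiannis and Fanelli~\cite{cf}, who obtain potential games with logarithmic price of anarchy and constant price of stability. There the players are jobs choosing machines, and the objective is the maximum completion time. The result closest in objective is that of Lindermayr, Liu and Megow~\cite{llm}, who obtain a tight competitive ratio, logarithmic in the group size, for weighted group completion times. Their scheduler is centralized and preemptive, and its obstacle is unknown processing times. It spreads the weight of a group evenly over the unfinished members. Used as a liability rule, that division has price of anarchy $\Omega(\sqrt d)$ (Example~\ref{ex:shapley}).

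Several of our tools have known ancestors. Our rule applies the equal allocation of non-separable costs~\cite{moulin} to marginal contributions to a norm. The price of stability is bounded by the usual potential argument~\cite{ms,anshelevich}. Combining two schedules so as to retain the merits of both appears in~\cite{sw,psk}, and we round a linear program as in~\cite{hssw}. Deviations that depend on a player's own action are used to bound correlated equilibria in~\cite{st}. The lower bound borrows the idea of hiding a good solution in a random-looking instance~\cite{kz}.

\section{Our Model}\label{sec:model}

Write $[n]=\{1,\dots,n\}$. An ISG consists of disjoint nonempty sets of services $T_1,\dots,T_k$, one per player, a transitive acyclic dependency graph on $T=\bigcup_i T_i$, and rewards $r(v)\ge0$, not all zero. Let $q=\max_i|T_i|$. An \emph{order} of player $i$ is a bijection $\pi_i:T_i\to[|T_i|]$ giving the deployment time of each of his services. A \emph{schedule} is a tuple $\pi=(\pi_1,\dots,\pi_k)$ of orders. For nonempty $A\subseteq T_i$ we write $\pi_i(A)=\max_{u\in A}\pi_i(u)$.

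Let $A_i(v)$ be the set of services in $T_i$ that are equal to $v$ or are prerequisites of $v$. The \emph{suppliers} of $v$ are the players in $S(v)=\{i:A_i(v)\neq\emptyset\}$; they include the owner of $v$. Supplier $i$ finishes his part at time $x_i(v)=\pi_i(A_i(v))$, and $v$ is activated at time $a(v)=\max_{i\in S(v)}x_i(v)$. Throughout, $d\ge2$ is an upper bound on $|S(v)|$. The \emph{outage} of $\pi$ is
\[
C(\pi)=\sum_{v\in T}r(v)\,a(v),
\]
and $\OPT$ is its minimum. A service earns $r(v)(q+1-a(v))$ for its owner, so the \emph{welfare} of $\pi$ is $(q+1)\sum_v r(v)-C(\pi)$. Every schedule satisfies $C(\pi)\le q\cdot\OPT$.

\medskip
\textbf{Liability rules.}\;
The \emph{record} of a service $v$ consists of its reward $\rho=r(v)$, its owner, its set of suppliers $S=S(v)$, and the vector $x=(x_i(v))_{i\in S}$. A \emph{local liability rule} maps every possible record to shares $(c_i)_{i\in S}$ such that
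\[
c_i\ge0\qquad\text{and}\qquad\sum_{i\in S}c_i=\rho\cdot\max_{i\in S}x_i .
\]
Every supplier other than the owner pays his share to the owner, so no money enters or leaves the system. The \emph{cost} $L_i(\pi)$ of player $i$ is the sum of his shares over all services that he supplies. His utility after payments is $(q+1)\sum_{v\in T_i}r(v)-L_i(\pi)$, so he minimizes $L_i$. The game of~\cite{isg} corresponds to the rule that assigns everything to the owner. A rule is \emph{monotone} if $c_i$ is nondecreasing in $x_i$, and \emph{anonymous} if renaming the players merely renames the shares.

In~\cite{isg} all sets $T_i$ have size $q$. This can be arranged by adding isolated services of reward zero. Under a monotone rule nobody loses by moving these to the end, so the equilibria and optimal values in our constructions survive such padding.

A \emph{pure Nash equilibrium} (PNE) is a schedule in which no player can lower his cost by changing his order. A distribution over schedules is a \emph{correlated equilibrium} if
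\[
\E\,L_i(h(\pi_i),\pi_{-i})\ge\E\,L_i(\pi)
\]
for every player $i$ and every map $h$ from his orders to his orders. This includes pure and mixed Nash equilibria. A \emph{coarse} correlated equilibrium has to satisfy the inequality only for constant maps. The \emph{price of anarchy} of a rule on a class of games is the supremum of $\E\,C(\pi)/\OPT$ over these games and their equilibria. The \emph{price of stability} uses the best PNE of each game instead.

\medskip
\textbf{The power-mean rule.}\;
For a record with $s=|S|$ suppliers, put
\[
M=\max_{i\in S}x_i,\qquad p=2+\ln s,\qquad\lambda=s^{-1/p}.
\]
Then $\lambda\|x\|_p$ is the $p$th power mean of the finishing times. Let $x_{-i}$ be $x$ without coordinate $i$; the empty vector has norm zero. Each supplier pays his marginal contribution to $\lambda\|x\|_p$, and the rest of the loss is split equally:
\begin{equation}\label{eq:rule}
\mu_i=\lambda\bigl(\|x\|_p-\|x_{-i}\|_p\bigr),\qquad
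c_i=\rho\Bigl(\mu_i+\frac{M-\sum_{j\in S}\mu_j}{s}\Bigr).
\end{equation}
The rule does not need to know $d$, $k$ or $q$. To analyze it, define
\[
\psi(x)=\frac{\lambda}{s}\sum_{j\in S}\|x_{-j}\|_p,\qquad
\varphi(x)=\frac Ms+\psi(x).
\]

\begin{lemma}\label{lem:rule}
The power-mean rule is an anonymous and monotone local liability rule, and
\begin{equation}\label{eq:share}
c_i=\rho\bigl(\varphi(x)-\lambda\|x_{-i}\|_p\bigr).
\end{equation}
Moreover, $M/e\le\varphi(x)\le3M/2$, and $\psi(x)\ge M/e$ if $s\ge2$.
\end{lemma}

\begin{proof}
The shares sum to $\rho M$, and $\mu_i\ge0$. Since $t^{1/p}\ge t$ on $[0,1]$, we have $\|x_{-j}\|_p/\|x\|_p\ge1-x_j^p/\|x\|_p^p$. Summing over $j$ gives $\sum_j\mu_j\le\lambda\|x\|_p\le M$, so the shares are nonnegative. Expanding~\eqref{eq:rule} gives~\eqref{eq:share}, which implies monotonicity. Anonymity is clear.

If $s=1$, then $\varphi(x)=M$. Let $s\ge2$. Each term $\lambda\|x_{-j}\|_p$ is at most $M$, so $\varphi(x)\le M/2+M$. At least $s-1$ of the vectors $x_{-j}$ have an entry equal to $M$, so
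\[
\psi(x)\ge\lambda\,\frac{s-1}{s}\,M
=\frac Me\exp\Bigl(\frac{2}{2+\ln s}-\ln\frac{s}{s-1}\Bigr).
\]
The exponent is positive for $s=2$, since $2/(2+\ln2)>0.74>\ln2$. For $s\ge3$ it is nonnegative because $\ln\frac{s}{s-1}\le\frac1{s-1}$ and $2+\ln s\le2(s-1)$.
\end{proof}

\begin{example}\label{ex:basic}
Player 1 has $q-1$ services of reward $1$ and a service $u$ of reward $0$. Player 2 has one service, of reward $R$, and the only dependency is that it requires $u$. Without payments, Player 1 deploys $u$ last in every equilibrium. The outage is then at least $qR$, whereas $\OPT\le R+q^2$, so the ratio tends to $q$ as $R$ grows. Under the power-mean rule, deploying $u$ at time $t$ gives Player 1 a share of $R(t+\lambda(t-1))/2$, where $\lambda\approx0.77$. For $R\ge2$ he therefore deploys $u$ first.
\end{example}

\section{Best Responses}\label{sec:br}

Computing a best response is NP-hard even with a single player~\cite{isg}, and in that case all liability rules coincide. We therefore work with a small family of responses in which a player blends his current order with a second one.

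Let $\pi_i$ and $\sigma_i$ be orders of player $i$, and let $\theta>0$. Their \emph{$\theta$-merge} $\tau_i^\theta$ sorts $T_i$ by the key
\[
\kappa(u)=\min\{\pi_i(u),\ \sigma_i(u)/\theta\},
\]
with ties broken in a fixed way. For small $\theta$ the merge mostly follows $\pi_i$, but it pulls forward the services that $\sigma_i$ deploys much earlier. The next lemma gives a distribution of $\theta$ that balances this gain against the delay of the other services, for all sets of services at once.

\begin{lemma}\label{lem:merge}
Let $P>1$ and draw $\theta$ from the density $(P-1)(1+\theta)^{-P}$ on $(0,\infty)$. For nonempty $A\subseteq T_i$, write $x=\pi_i(A)$, $y=\sigma_i(A)$ and $x'=\tau_i^\theta(A)$. Then
\[
x'\le x+y\qquad\text{and}\qquad\E\bigl[(x'/x)^P\bigr]\le P\,y/x .
\]
\end{lemma}

\begin{proof}
A service with key at most $t$ is deployed by time $t$ in $\pi_i$ or by time $\theta t$ in $\sigma_i$. There are at most $(1+\theta)t$ such services, so $\tau_i^\theta(u)\le(1+\theta)\kappa(u)$ for all $u$. Hence
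\[
x'\le(1+\theta)\min\{x,y/\theta\}\le x+y .
\]
When we take the $P$th moment, the factor $(1+\theta)^P$ cancels against the density. Splitting the integral at $\theta=y/x$ gives
\[
\E\bigl[(x')^P\bigr]\le(P-1)\int_0^\infty\min\{x,y/\theta\}^P\,d\theta
=(P-1)\,yx^{P-1}+yx^{P-1}=P\,yx^{P-1}.\qedhere
\]
\end{proof}

From now on $P=2+\ln d$, so that $p\le P$ for every service. Fix a schedule $\pi$. For a service $v$ with $s\ge2$ suppliers and finishing times $x$, and for $i\in S(v)$, define
\[
\beta_i(v)=\frac\lambda s\sum_{j\in S(v)\setminus\{i\}}\Bigl(\frac{x_i}{\|x_{-j}\|_p}\Bigr)^{p-1},
\qquad w_i(v)=\frac1s+\beta_i(v).
\]
If $s=1$, let $\beta_i(v)=w_i(v)=1$. Summing over the services that $i$ supplies, put
\[
W_i(\sigma_i)=\sum_v r(v)\,w_i(v)\,\sigma_i(A_i(v)),\qquad
V_i=\sum_v r(v)\,\beta_i(v)\,x_i(v).
\]

\begin{lemma}\label{lem:linear}
Consider the power-mean rule and a schedule $\pi$. For every player $i$ and order $\sigma_i$, the random merge of $\pi_i$ and $\sigma_i$ from Lemma~\ref{lem:merge} satisfies
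\begin{equation}\label{eq:player}
\E_\theta\,L_i(\tau_i^\theta,\pi_{-i})-L_i(\pi)\le W_i(\sigma_i)-V_i/P .
\end{equation}
Moreover, for every schedule $\sigma$,
\begin{equation}\label{eq:sums}
\sum_iW_i(\sigma_i)\le2\,C(\sigma)\qquad\text{and}\qquad\sum_iV_i\ge C(\pi)/e .
\end{equation}
\end{lemma}

\begin{proof}
Fix a service $v$ supplied by $i$. Let $x_i$, $y_i$ and $x_i'$ be his finishing times for $v$ under $\pi_i$, $\sigma_i$ and $\tau_i^\theta$, and let $\zeta=x_i'/x_i$. Let $z$ be any positive vector with $z_i=x_i$. By concavity of $t\mapsto t^{1/p}$,
\[
\|(x_i',z_{-i})\|_p-\|z\|_p\le\frac{(x_i')^p-x_i^p}{p\,\|z\|_p^{p-1}}
=\Bigl(\frac{x_i}{\|z\|_p}\Bigr)^{p-1}x_i\,\frac{\zeta^p-1}{p}.
\]
The quantity $(\zeta^p-1)/p=\int_1^\zeta t^{p-1}dt$ is nondecreasing in $p$, both for $\zeta\ge1$ and for $\zeta<1$. We may therefore bound it by $(\zeta^P-1)/P$, whose expectation is at most $y_i/x_i-1/P$ by Lemma~\ref{lem:merge}. This yields
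\begin{equation}\label{eq:norm}
\E\,\|(x_i',z_{-i})\|_p-\|z\|_p\le\Bigl(\frac{x_i}{\|z\|_p}\Bigr)^{p-1}\Bigl(y_i-\frac{x_i}{P}\Bigr).
\end{equation}

We claim that
\begin{equation}\label{eq:service}
\E\,\varphi(x_i',x_{-i})-\varphi(x)\le w_i(v)\,y_i-\beta_i(v)\,x_i/P .
\end{equation}
For $s=1$ this is~\eqref{eq:norm} with $z=(x_i)$. For $s\ge2$, apply~\eqref{eq:norm} to $z=x_{-j}$ for each $j\ne i$. This shows that the expected change of $\psi$ is at most $\beta_i(v)(y_i-x_i/P)$. Since $x_i'\le x_i+y_i$, the term $M/s$ grows by at most $y_i/s$. This proves~\eqref{eq:service}. By~\eqref{eq:share}, the change in the share of $i$ is $r(v)$ times the change in $\varphi$, so summing over $v$ gives~\eqref{eq:player}.

For~\eqref{eq:sums} it suffices to show that $\sum_iw_i(v)\le2$ and $\sum_i\beta_i(v)x_i\ge M/e$ for each $v$. Both are clear if $s=1$. If $s\ge2$, H\"older's inequality gives, for each $j$,
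\[
\sum_{i\ne j}\Bigl(\frac{x_i}{\|x_{-j}\|_p}\Bigr)^{p-1}\le(s-1)^{1/p}\le\frac1\lambda .
\]
Hence $\sum_i\beta_i(v)\le1$ and $\sum_iw_i(v)\le2$. Finally, exchanging the sums over $i$ and $j$ shows that $\sum_i\beta_i(v)x_i=\psi(x)$, which is at least $M/e$ by Lemma~\ref{lem:rule}.
\end{proof}

The function $W_i$ is determined by the sets $A_i(v)$ and the current records of the services that $i$ supplies. A player can thus look for a good second order on his own.

\begin{lemma}\label{lem:response}
Under the power-mean rule, by solving one linear program of polynomial size and comparing the costs of at most $q^2+1$ orders, player $i$ can find an order $\pi_i'$ with
\[
L_i(\pi_i',\pi_{-i})-L_i(\pi)\le\min\Bigl\{0,\ 2\min_{\sigma_i}W_i(\sigma_i)-V_i/P\Bigr\}.
\]
\end{lemma}

\begin{proof}
For a doubly stochastic matrix $(\chi_{u,t})$ indexed by $T_i\times[|T_i|]$, let $\bar t_u=\sum_t t\,\chi_{u,t}$. Minimize $\sum_v r(v)w_i(v)\max_{u\in A_i(v)}\bar t_u$ over these matrices. This is a linear program with value at most $\min W_i$. Let $\hat\sigma_i$ sort $T_i$ by $\bar t_u$. Any $\ell$ of the values $\bar t_u$ sum to at least $\ell(\ell+1)/2$, so the $\ell$th smallest is at least $\ell/2$. Hence $\hat\sigma_i(u)\le2\bar t_u$ for all $u$, and $W_i(\hat\sigma_i)\le2\min W_i$.

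The ratios $\hat\sigma_i(u)/\pi_i(u')$ cut $(0,\infty)$ into at most $q^2+1$ open intervals. On each of them the $\theta$-merge of $\pi_i$ and $\hat\sigma_i$ is constant, and on the first it equals $\pi_i$. Let $\pi_i'$ be the cheapest of these merges. It costs no more than $\pi_i$, and no more than the expectation bounded in~\eqref{eq:player}.
\end{proof}

We call $\pi_i'$ a \emph{merge response}.

\section{Welfare Maximization}\label{sec:welfare}

Minimizing outage is the same as maximizing welfare, but the two ratios to the optimum behave differently. Welfare stops counting at time $q$, so it assigns almost no value to a service activated at that time. For this ratio, monotone liability rules can improve on the trivial bound of $q$ by a constant factor at most.

\begin{theorem}\label{thm:welfare}
For every monotone local liability rule and every even $q$, there is an ISG with five players and $d=3$ that has a PNE whose welfare is at most $6/q$ times the maximum.
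\end{theorem}

\begin{proof}
Players 1 and 2 each have $q$ services of reward zero, divided into halves $H_i$ and $H_i'$. Three further players, the clients, have one service of reward $1$ each. For a client $b$ and $i\in\{1,2\}$, consider the record with reward $1$, owner $b$, suppliers $\{1,2,b\}$ and times $x_1=x_2=q$, $x_b=1$. Let $\Delta_i(b)$ be the amount by which the share of $i$ falls when $x_i$ is lowered to $q/2$. Let $b_1$ maximize $\Delta_1$, let $b_2$ maximize $\Delta_2$ among the other two clients, and let $b_0$ be the remaining one. The services of $b_0$, $b_1$ and $b_2$ require $H_1'\cup H_2'$, $H_1\cup T_2$ and $T_1\cup H_2$, respectively.

Suppose that each player $i\in\{1,2\}$ deploys $H_i$ before $H_i'$. All three client services are activated at time $q$, so the welfare is $3$. If $i$ changes his order but still ends with a service in $H_i'$, none of his finishing times for the clients decreases. If he ends with a service in $H_i$, he pays $\Delta_i(b_i)$ more to $b_i$ and saves at most $\Delta_i(b_0)\le\Delta_i(b_i)$ on $b_0$, while the record of the third client is unchanged. The schedule is therefore a PNE. Deploying $H_1'$ and $H_2'$ first gives welfare greater than $q/2$.
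\end{proof}

We therefore state our guarantees for outage. They imply nearly optimal welfare whenever a planner could restore the average unit of reward well before the horizon (Corollary~\ref{cor:welfare}).

\section{Nash Dynamics and Equilibria}

We first analyze the equilibria of the power-mean rule, and then show that no local rule does better by more than a constant factor.

\subsection{ISGs with the Power-Mean Rule}

Let $\Phi(\pi)=\sum_v r(v)\,\varphi(x(v))$. By Lemma~\ref{lem:rule},
\begin{equation}\label{eq:sandwich}
C(\pi)/e\le\Phi(\pi)\le3C(\pi)/2 .
\end{equation}

\begin{theorem}\label{thm:potential}
Under the power-mean rule, every ISG is an exact potential game. Every sequence of improving moves is finite, and some PNE has outage at most $(3e/2)\,\OPT$.
\end{theorem}

\begin{proof}
The last term in~\eqref{eq:share} does not depend on the order of player $i$. A change of that order thus changes $L_i$ and $\Phi$ by the same amount. Hence improving moves cannot cycle, and a minimizer $\pi$ of $\Phi$ is a PNE. If $\sigma$ is optimal, then $C(\pi)\le e\,\Phi(\pi)\le e\,\Phi(\sigma)\le(3e/2)\,\OPT$.
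\end{proof}

\begin{theorem}\label{thm:upper}
Under the power-mean rule, every correlated equilibrium of an ISG with at most $d$ suppliers per service has expected outage at most $2e(2+\ln d)\,\OPT$.
\end{theorem}

\begin{proof}
Fix an optimal schedule $\sigma$ and draw $\pi$ from the equilibrium. For each fixed $\theta$, merging with $\sigma_i$ is a map from orders of $i$ to orders of $i$, so it does not lower his expected cost. Averaging over $\theta$, summing over the players and applying Lemma~\ref{lem:linear} to each realization of $\pi$, we obtain
\[
0\le\sum_i\E_{\pi,\theta}\bigl[L_i(\tau_i^\theta,\pi_{-i})-L_i(\pi)\bigr]
\le2\,\OPT-\frac{\E\,C(\pi)}{eP}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:welfare}
Let $R=\sum_v r(v)$, and suppose that the optimal average activation time $\OPT/R$ is at most $\delta q/(2e(2+\ln d))$. Then under the power-mean rule every correlated equilibrium has expected welfare at least $1-\delta$ times the maximum.
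\end{corollary}

\begin{proof}
The expected welfare is at least $(q+1)R-\delta qR$, and no schedule has welfare above $qR$.
\end{proof}

Theorems~\ref{thm:potential} and~\ref{thm:upper} use the dependency graph only through the sets $A_i(v)$. They therefore also cover cyclic dependencies, an extension raised in~\cite{isg}, if a service is activated once it and everything it depends on have been deployed. They hold as well when services have arbitrary positive durations. In that case, let $\pi_i(u)$ denote the completion time of $u$, and in the proof of Lemma~\ref{lem:merge} replace the number of services by their total duration.

The players need not reach an equilibrium to obtain a guarantee of the same order.

\begin{theorem}\label{thm:dynamics}
Under the power-mean rule, start from any schedule and, in each round, let a uniformly random player make a merge response. After any number $t\ge5k(2+\ln d)\ln(2q)$ of rounds, the expected outage is at most $46(2+\ln d)\,\OPT$.
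\end{theorem}

\begin{proof}
Let $\pi^t$ be the schedule after $t$ rounds. Since $\Phi$ is an exact potential, Lemma~\ref{lem:response} together with~\eqref{eq:sums} and~\eqref{eq:sandwich} gives
\[
\E[\Phi(\pi^{t+1})\mid\pi^t]
\le\Phi(\pi^t)+\frac1k\Bigl(4\,\OPT-\frac{C(\pi^t)}{eP}\Bigr)
\le\Bigl(1-\frac{2}{3ePk}\Bigr)\Phi(\pi^t)+\frac{4\,\OPT}{k}.
\]
Hence $\E\,\Phi(\pi^t)\le\exp(-2t/(3ePk))\,\Phi(\pi^0)+6eP\cdot\OPT$. As $\Phi(\pi^0)\le(3q/2)\,\OPT$, the first term is at most $\OPT$ for the stated values of $t$. Since $P\ge2$, we conclude that $\E\,C(\pi^t)\le e(6eP+1)\,\OPT\le46P\cdot\OPT$.
\end{proof}

\subsection{ISGs with General Liability Rules}

The most familiar way to divide a maximum is the Shapley value, which splits the loss of step $t$ equally among the suppliers with $x_i\ge t$~\cite{lo}. Its price of anarchy is at least polynomial in $d$.

\begin{example}\label{ex:shapley}
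Let $d\ge5$ and $q=\lfloor\sqrt{d-1}\rfloor$. Each of $d-1$ providers has $q$ numbered services of reward zero. Two clients have one service each. The first has reward $1$ and requires services $1,\dots,q-1$ of every provider. The second has reward $q$ and requires service $q$ of every provider. Suppose that all providers deploy in numerical order. Under the Shapley value, a provider who advances service $q$ saves at most $q(q-1)/(d-1)\le1$ on the second client. He pays $1$ more to the first client, for whom he is now the only supplier still working in step $q$. The schedule is thus a PNE with outage at least $q^2$. Deploying service $q$ first gives outage $2q$, so the ratio is at least $q/2=\Omega(\sqrt d)$.
\end{example}

We now prove that every local rule loses a logarithmic factor.

\begin{theorem}\label{thm:lower}
For every local liability rule and all sufficiently large $d$, there is an ISG with at most $d$ suppliers per service and at most $2d^8$ players that has a PNE with outage at least $(1-o(1))\ln d\cdot\OPT$. The $o(1)$ term does not depend on the rule. If the rule is monotone, all players may be taken to have the same number of services.
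\end{theorem}

The idea is to let the rule determine an equilibrium for clients who choose their prerequisites independently at random. With so many prerequisites, almost every such client waits until time $q$. We then correlate each client's choices so that a hidden schedule serves him early. The correlation leaves the distribution of the records unchanged, and it preserves the ranking of each provider's services by expected demand. The equilibrium therefore survives up to a sampling error, which we absorb with small additional rewards.

\begin{proof}
Put
\[
\gamma=e^{-1/\ln d},\qquad q=\lfloor(\ln d-2\ln\ln d)\ln d\rfloor,\qquad n=d^4,\qquad m=n^2 .
\]
Let $\nu$ be the distribution on $[q]$ with $\nu(j)$ proportional to $\gamma^j$. It is a geometric distribution conditioned on being at most $q$. For large $d$,
\begin{equation}\label{eq:nu}
\sum_jj\,\nu(j)\le\frac1{1-\gamma}=(1+o(1))\ln d,\qquad
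\min_j\nu(j)\ge(1-\gamma)\gamma^q\ge\frac{\ln d}{2d}.
\end{equation}

The players are $m$ \emph{clients} and $(d-1)nq$ \emph{providers}, at most $2d^8$ in total. The providers form $d-1$ \emph{groups}, and each group consists of $n$ \emph{blocks} of $q$ providers. Provider $i$ has services $u_{i,1},\dots,u_{i,q}$ without prerequisites, and we write $\pi_i(j)$ for $\pi_i(u_{i,j})$. Client $b$ has a single service $v_b$ of reward $1$, which will have exactly one prerequisite in each group. Clients thus have no choice to make, $v_b$ has $d$ suppliers, and all its shares lie in $[0,q]$.

\medskip
\textbf{Step 1: An auxiliary game.}
Given orders for the providers, a \emph{sample} from a group is a pair $(I,\pi_I(J))$, where $I$ is a uniformly random provider of the group and $J\sim\nu$ is independent of $I$. For a provider $i$ and a time $t$, form a random record of reward $1$ as follows. Its owner is a uniformly random client, with finishing time $1$. The group of $i$ contributes the supplier $i$ with time $t$. Every other group contributes the supplier and time of an independent sample. Let $f_i(t;\pi_{-i})$ be the expected share of $i$ in this record.

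Consider the finite game among the providers in which $i$ chooses $\pi_i$ and pays $\sum_j\nu(j)f_i(\pi_i(j);\pi_{-i})$. Like every finite game, it has a mixed Nash equilibrium $(\alpha_i)_i$~\cite{nash}. Let $f_i(t)$ be the expectation of $f_i(t;\pi_{-i})$ in this equilibrium. Every $\pi_i$ in the support of $\alpha_i$ minimizes $\sum_j\nu(j)f_i(\pi_i(j))$. Since $\nu$ is strictly decreasing, considering the exchange of two services shows that
\begin{equation}\label{eq:sorted}
f_i(\pi_i(1))\le f_i(\pi_i(2))\le\dots\le f_i(\pi_i(q)).
\end{equation}

\textbf{Step 2: A hidden schedule.}
All of the following random choices are independent. Each provider $i$ draws $\pi_i\sim\alpha_i$. Each block assigns the labels $2,\dots,q+1$ to its providers by a uniformly random bijection. A provider $i$ with label $o_i$ receives the hidden order
\[
\sigma_i(j)=\begin{cases}o_i-j&\text{if }j<o_i,\\ o_i+q-j&\text{if }j\ge o_i.\end{cases}
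\]
For instance, $q=5$ and $o_i=4$ give the times $(3,2,1,5,4)$. These orders have two properties.
\begin{itemize}
\item[(i)] For all $j,z\in[q]$, each block has exactly one provider with $\sigma_i(j)=z$, namely the one with $o_i\equiv j+z\pmod q$.
\item[(ii)] The sum $j+\sigma_i(j)$ is nondecreasing in $j$. Hence $\nu(j)\,\nu(\sigma_i(j))$, which is proportional to $\gamma^{j+\sigma_i(j)}$, is nonincreasing in $j$.
\end{itemize}
Let $\omega_B$ denote the labels and the orders $\pi_i$ of the providers in block $B$.

Each client $b$ draws a target time $z_b\sim\nu$. For every group he also draws a uniformly random block and an index $J\sim\nu$. His prerequisite in this group is $u_{I,J}$, where $I$ is the provider in the chosen block with $\sigma_I(J)=z_b$. Let $\xi_b$ denote all the draws of $b$. Under $\sigma$, the service $v_b$ is activated at time $z_b$.

Under $\pi$, the target time leaves no trace. Given $\xi_b$ and all the orders $\pi_i$, the provider $I$ is uniform in the chosen block, because the labels are. Also, once $z_b$ is fixed, different groups use independent random choices. This gives a third property.
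\begin{itemize}
\item[(iii)] Conditioned on any value of $z_b$, the pairs $(I,\pi_I(J))$ of client $b$ in the different groups are independent. Each is distributed as a sample from its group when the orders are drawn from $(\alpha_i)_i$.
\end{itemize}

\textbf{Step 3: Costs are close to their means.}
Fix a provider $i$ in a block $B$, and fix $j,t\in[q]$. If $u_{i,j}$ is a prerequisite of $v_b$, let $Y_b$ be the share that $i$ would pay for $v_b$ if he deployed $u_{i,j}$ at time $t$ and the other providers followed $\pi$. Otherwise let $Y_b=0$. Put $F_i(j,t)=\sum_bY_b$. If $i$ plays an order $\tau$ against $\pi_{-i}$, he pays the clients $\sum_jF_i(j,\tau(j))$ in total.

Condition on $\omega_B$. The service $u_{i,j}$ is a prerequisite of $v_b$ exactly when $b$ draws the block $B$ and the index $j$ in this group, and $z_b=\sigma_i(j)$. This event has probability $\nu(j)\nu(\sigma_i(j))/n$. Apart from fixing $z_b$, the event and $\omega_B$ involve only the group of $i$, so (iii) still applies to all other groups. Summing over the clients gives
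\[
\bar F_i(j,t):=\E[F_i(j,t)\mid\omega_B]=\frac mn\,\nu(j)\,\nu(\sigma_i(j))\,f_i(t).
\]
By (ii), \eqref{eq:sorted} and the rearrangement inequality,
\begin{equation}\label{eq:meanopt}
\sum_j\bar F_i(j,\pi_i(j))\le\sum_j\bar F_i(j,\tau(j))\qquad\text{for every order }\tau .
\end{equation}

We next bound the variance, still conditioning on $\omega_B$. Since $0\le Y_b\le q$, and $Y_b=0$ unless $b$ draws $B$, we have $\operatorname{Var}(Y_b)\le q^2/n$. Let $b\ne b'$. Given $\xi_b$ and $\xi_{b'}$, the conditional mean of $Y_b$ depends only on $\xi_b$, and that of $Y_{b'}$ only on $\xi_{b'}$. These two means are independent, so $\operatorname{Cov}(Y_b,Y_{b'})$ equals the expected conditional covariance. The conditional covariance is at most $q^2$. It vanishes unless both clients draw $B$ and they also draw a common block in another group, which has probability at most $(d-2)/n^3$. Therefore
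\[
\operatorname{Var}(F_i(j,t)\mid\omega_B)\le\frac{mq^2}{n}+\frac{m^2q^2(d-2)}{n^3}\le q^2nd .
\]
Define $\varepsilon_i=\sum_{j,t}|F_i(j,t)-\bar F_i(j,t)|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eps}
\E\,\varepsilon_i\le q^3\sqrt{nd}.
\end{equation}

\textbf{Step 4: An exact equilibrium.}
Complete the instance by setting
\[
r(u_{i,j})=\varepsilon_i\,(q-\pi_i(j)).
\]
These rewards do not appear in the record of any $v_b$. Provider $i$ is the only supplier of $u_{i,j}$, so he bears its whole loss. Suppose that he deviates from $\pi$ to an order $\tau\ne\pi_i$. The entries $F_i(j,t)$ that enter or leave his payment are distinct, so by~\eqref{eq:meanopt} he saves at most $\varepsilon_i$ on the clients. Since $\tau$ and $\pi_i$ are different permutations of $[q]$, the loss on his own services rises by
\[
\varepsilon_i\sum_j(q-\pi_i(j))(\tau(j)-\pi_i(j))
=\frac{\varepsilon_i}{2}\sum_j(\tau(j)-\pi_i(j))^2\ge\varepsilon_i .
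\]
Thus $\pi$ is a PNE for every outcome of the random choices.

\medskip
\textbf{Step 5: Comparing the outages.}
By (iii) and~\eqref{eq:nu}, each prerequisite of $v_b$ is deployed at time $q$ under $\pi$ with probability at least $\ln d/(2d)$, independently over the $d-1$ groups. Hence
\[
\E\,C(\pi)\ge mq\,(1-d^{-1/4})=(1-o(1))\,m\ln^2d .
\]
In any schedule, the services of provider $i$ contribute at most $q^3\varepsilon_i$ to the outage. By~\eqref{eq:nu} and~\eqref{eq:eps},
\[
\E\,C(\sigma)\le\frac{m}{1-\gamma}+dnq\cdot q^6\sqrt{nd}
=m\Bigl(\frac1{1-\gamma}+\frac{q^7}{\sqrt d}\Bigr)=(1+o(1))\,m\ln d .
\]
So some outcome satisfies $C(\pi)\ge(1-o(1))\ln d\cdot C(\sigma)$, and $C(\sigma)\ge\OPT$. The last claim of the theorem follows by padding, as explained in Section~\ref{sec:model}.
\end{proof}

The proof uses only that shares lie between zero and the loss, and that a sole supplier bears the whole loss. Subject to these two conditions, giving up budget balance does not avoid the lower bound. Since a service has at most $k$ suppliers, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

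\begin{corollary}\label{cor:main}
The best price of anarchy for outage achievable by a local liability rule is $\Theta(\log d)$ on ISGs with at most $d$ suppliers per service, and $\Theta(\log k)$ on ISGs with at most $k$ players. Both statements hold for pure, mixed and correlated equilibria.
\end{corollary}

Bounds proved by the standard smoothness argument extend automatically to coarse correlated equilibria~\cite{roughgarden}. The deviation in Theorem~\ref{thm:upper} depends on the player's current order, so it falls outside that framework. For anonymous rules this is unavoidable.

\begin{theorem}\label{thm:coarse}
For every anonymous local liability rule, there is an ISG with at most $d$ suppliers per service that has a coarse correlated equilibrium with expected outage $\Omega(d^{1/6})\cdot\OPT$.
\end{theorem}

\begin{proof}
Let $q=\lfloor((d-1)/2)^{1/6}\rfloor$; we may assume $q\ge3$. Fix $d-1$ providers and $q$ clients. For a provider $i$, a client $b$ and $t\in\{q-1,q\}$, consider the record of reward $1$ that is owned by $b$ and supplied by $b$ and all providers, with $x_i=t$ and all other times equal to $1$. Let $c_{\min}$ be the smallest share of $i$ over all such triples $(i,b,t)$.

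\textbf{Case 1: $c_{\min}\le q^{-2}$.} Take a triple $(i,b,t)$ attaining the minimum. Give provider $i$ one service of reward zero and $t-1$ services of reward $q^{-2}$. Give every other provider one service of reward zero. Client $b$ has one service of reward $1$, which requires all the zero-reward services, and the other clients are omitted. If $i$ deploys his zero-reward service last, then advancing it saves him at most $c_{\min}$ and costs him at least $q^{-2}$. This is a PNE with outage at least $q-1$, whereas $\OPT\le2$.

\textbf{Case 2: $c_{\min}>q^{-2}$.} Give each provider $q$ numbered services of reward zero. Client $j$ has one service, which requires service $j$ of every provider. Its reward is $1$ for $j<q$ and $q^2$ for $j=q$. Let all providers deploy services $1,\dots,q-1$ in a common uniformly random order, followed by service $q$. The outage lies between $q^3$ and $2q^3$, whereas deploying service $q$ first shows that $\OPT\le2q^2$. By anonymity, each provider pays at most $2q^3/(d-1)\le q^{-3}$. Any fixed order deploys some service $j<q$ at time $q-1$ or $q$. With probability $1/(q-1)$ the other providers deploy service $j$ first, so this order has expected cost at least $c_{\min}/(q-1)>q^{-3}$. The distribution is therefore a coarse correlated equilibrium.
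\end{proof}

\section{Conclusions}

A liability rule that is fixed in advance and applied to each service separately restores pure equilibria in interdependent scheduling games. It also reduces the worst-case ratio of equilibrium outage to optimal outage from $q$ to $O(\log d)$, and no local rule achieves a smaller order of growth. In particular, when each service involves a bounded number of companies, decentralization under this rule costs only a constant factor, however large the network is.

The leading constant lies between $1$ and $2e$, and its value remains open. We have assumed that rewards can be audited and that participation is compulsory. Without audits, an owner could inflate a reward to collect more compensation, and it would be useful to know what can be guaranteed in that case. Our lower bound also leaves open whether a constant price of anarchy becomes possible when each supplier may add a short message, such as a price, to the record of a service.

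\end{document}
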